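# The Randomness Gap between Bandit and Full-Information Online Optimization: Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a convex decision set, online linear optimization with full information needs no randomness. We determine how much is needed with bandit feedback against an *adaptive* adversary. With $b$ random bits, the minimax high-probability regret on the $n$-dimensional cube is

$$\Theta\left(\min\left\{T,\; n\sqrt T+nT\sqrt{\frac{\ln(2n+T/b)}{b}}\right\}\right).$$

On every fixed convex body it is $T/\sqrt b$ up to logarithmic factors, for $b\le T$. Hannan consistency is possible if and only if the number of bits available by time $T$ grows faster than $\ln^2T\,\ln\ln T$. The bits must also be almost perfect: on every convex body, a source of min-entropy rate $1-\alpha$ gives optimal average regret $\Theta(\min\{1,\sqrt{\alpha n\ln 2n}\})$. Against an *oblivious* adversary, in contrast, logarithmically many bits of any constant entropy rate suffice. Against polynomial-time adversaries, short seeds suffice if and only if one-way functions exist.

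## 1 Introduction

In *online linear optimization*, a player picks a point $x_t$ of a set $D\subset\mathbb R^n$ in each round $t=1,\dots,T$, while an adversary picks a gain function $g_t$. The player is judged by the regret

$$R_T=\max_{x\in D}\sum_{t=1}^Tg_t(x)-\sum_{t=1}^Tg_t(x_t).$$

With *full information* the player sees $g_t$ after the round, and with *bandit* feedback only the number $y_t=g_t(x_t)$. An *oblivious* adversary fixes all gains in advance. An *adaptive* one may react to past decisions.

Auer et al. [1] treated the bandit problem with finitely many arms, and Dani et al. [7] obtained expected regret of order $\sqrt{T\ln T}$ on general sets. Rakhlin, Tewari and Bartlett [21] (see also [3]) showed that their algorithm **GH.P** achieves this order with high probability against an adaptive adversary. So the two feedback models have essentially the same dependence on $T$. Later work sharpened the dependence on the dimension [4, 24, 18] and reached convex losses (see [2] and its references).

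One difference between the models has survived. If $D$ is convex, the full-information player can be deterministic [25]. The bandit algorithms just cited draw fresh and perfect random bits in every round. To our knowledge, nothing quantitative was known about whether they have to.

We show that this gap cannot be closed, and we measure it. An adaptive adversary can make the feedback useless at every decision that it foresees. The player therefore learns only by surprising the adversary, and a useful surprise costs about $\log_2(2n+T/b)$ bits. Our algorithm **GH.R** buys surprises at this price, and no algorithm can buy them more cheaply. On the cube the two bounds match up to absolute constants in all five parameters: dimension, horizon, seed length, entropy of the seed, and confidence.

The closest earlier work concerns repeated games with bounded entropy, studied by Neyman and Okada [20]. Hubáček, Naor and Ullman [13] related these games to one-way functions. There, randomness is spent on realizing mixed strategies. That cost arises even with full information, and it disappears on a convex set. The cost studied here comes from the feedback alone and obeys a different law. Seed length has also been studied for streaming against adaptive inputs [23], and weak sources are known to be insufficient for much of cryptography [8].

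Several of our tools are borrowed. The algorithm combines the optimistic estimates of [1, 21], exploration by an optimal design [4, 24], the sparse observations of label-efficient prediction [6], and interval sampling [11]. The lower bound uses the halving algorithm [17], a random offset that masks the gains [22], and a change of measure as in [10]. The main new ingredient is an adversary that blinds the player on many predicted decisions at once, and waits whenever the player is too unpredictable.

Section 2 gives the algorithm and the results. Section 3 contains the proofs, and Section 4 lists open problems.

## 2 Algorithm GH.R and a $T/\sqrt b$-Bound

Throughout, $D\subset\mathbb R^n$ is a *convex body*, meaning that it is compact and convex with nonempty interior. The gains $g_t:D\to[0,1]$ are affine. This is the linear model of [21] on the set $D\times\{1\}$. We write $\tilde x=(x,1)$ and $N=n+1$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

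A *$b$-bit player* computes $x_t$ by an arbitrary measurable rule from a seed $s\in\{0,1\}^b$ and from $y_1,\dots,y_{t-1}$. The seed has *deficiency* $\Delta\in[0,b]$ if no value has probability above $2^{\Delta-b}$, that is, if its min-entropy is at least $b-\Delta$. The adversary knows the player's rule and sees past decisions, but does not see the seed. It may use coins that are independent of the seed.

Let $\mathcal R_D(T,b,\Delta,\delta)$ be the infimum of those $r$ for which some $b$-bit player guarantees $\Pr(R_T>r)\le\delta$ against every adaptive adversary and for every seed distribution of deficiency $\Delta$. We assume $b\ge1$ and $0<\delta\le1/100$. Define

$$m=\min\left\{T,\frac{b}{\log_2(2n+T/b)}\right\},\qquad \ell=\Delta\ln2+\ln\frac1\delta,\qquad \kappa=n\ln(1+2m).$$

If $D$ is a polytope, $\kappa$ may instead be taken to be the logarithm of its number of vertices.

The algorithm keeps weights on a finite, affinely spanning set $V\subset D$. It explores with an optimal design $\pi$ on $V$ (Lemma A.1). Unlike **GH.P**, it usually plays the mean of its distribution, and it makes its occasional *probes* from a short list.

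---

**Algorithm 1** GeometricHedge with rationed randomness (**GH.R**)

Input: $V$, $\pi$, parameters $\rho,\gamma,\eta$, and a number $U\in[0,1)$. Set $w_1\equiv1$ on $V$.

For $t=1,\dots,T$:

1. Let $q_t=w_t/\sum_vw_t(v)$ and $p_t=(1-\gamma)q_t+\gamma\pi$. Let $\mu_t=\sum_vp_t(v)v$ and $\mathbf C_t=\sum_vp_t(v)\tilde v\tilde v^\intercal$.
2. By a fixed rule, find a distribution $p'_t$ on at most $N^2$ points of $V$ with $\sum_vp_t'(v)\tilde v\tilde v^\intercal=\mathbf C_t$.
3. Split $[0,1)$ into half-open intervals: one of length $1-\rho$, and one of length $\rho p_t'(v)$ for each $v$. Select the interval containing $U$. Rescale it to $[0,1)$ and replace $U$ by its image.
4. If the first interval was selected, play $x_t=\mu_t$ and set $\hat g_t\equiv0$. Otherwise *probe*: play the selected point $x_t\in V$ and set $\hat g_t(v)=\rho^{-1}y_t'\,\tilde v^\intercal\mathbf C_t^{-1}\tilde x_t$. Here $y'_t$ is $y_t$ truncated to $\lceil\log_2T\rceil$ binary places.
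5. Set $w_{t+1}(v)=w_t(v)\exp\left[\eta\hat g_t(v)+\frac{2\eta^2}{\rho}\tilde v^\intercal\mathbf C_t^{-1}\tilde v\right]$.

---

The distribution in step 2 exists by Carathéodory's theorem. Its mean is $\mu_t$, as the last column of $\mathbf C_t$ shows.

Our main result is the following.

**Theorem 2.1.** *For every convex body $D\subset\mathbb R^n$ and all $T,b,\Delta,\delta$,*

$$c\,\min\left\{1,\sqrt{\frac{n\ell}{m}}\right\}\;\le\;\frac{\mathcal R_D(T,b,\Delta,\delta)}{T}\;\le\;C\sqrt{\frac{n(\kappa+\ell)}{m}}.$$

*If $D$ is a cube, then*

$$\frac{\mathcal R_D(T,b,\Delta,\delta)}T\asymp\min\left\{1,\sqrt{\frac{n(n+\ell)}{m}}\right\}.$$

Taking $\Delta=0$ and $\delta=1/100$ gives the formula in the abstract. In particular, for $T\gg n^2$, regret $O(n\sqrt T)$ on the cube takes $\Theta(T\ln2n)$ bits. For weak sources the shape of $D$ no longer matters.

**Corollary 2.2.** *Fix a convex body $D$, a confidence $\delta$, and $\alpha\in(0,1]$. For all large $T$,*

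$$\inf_b\frac{\mathcal R_D(T,b,\alpha b,\delta)}T\asymp\min\left\{1,\sqrt{\alpha n\ln2n}\right\}.$$

Thus no entropy rate below one allows vanishing average regret, whatever the length of the seed.

Next, let the game go on forever. A player has *budget* $b(\cdot)$ if $x_t$ depends only on past gains and on the first $b(t)$ bits of an infinite fair tape. It is *Hannan consistent* if $\limsup_TR_T/T\le0$ almost surely against every adaptive adversary.

**Theorem 2.3.** *Let $D$ be a convex body and let $b(\cdot)$ be nondecreasing. A Hannan consistent player with budget $b(\cdot)$ exists if and only if*

$$\frac{b(T)}{\ln^2T\,\ln\ln T}\longrightarrow\infty .$$

The threshold is a product of three factors. There are $\ln T$ time scales, each needs more than $\ln\ln T$ probes, and each probe costs $\ln T$ bits.

The last two results identify what the adversary needs in order to enforce these bounds. The first is adaptivity.

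**Theorem 2.4.** *If $b-\Delta\ge C\ln(nT/\delta)$, then some $b$-bit player has $R_T\le C\sqrt{nT(n\ln3T+\ell)}$ with probability at least $1-\delta$, against every oblivious adversary and for every seed of deficiency $\Delta$.*

The second is the ability to invert functions. Call a player or an adversary *efficient* if it runs in time polynomial in $T$. An efficient player thus reads at most $p(T)$ leading digits of each gain, for some polynomial $p$.

**Theorem 2.5.** *Let $D=[-1,1]$ and $0<a<1$. One-way functions exist if and only if some efficient player with $\lceil T^a\rceil$ fair bits has $\mathbb ER_T=O(\sqrt{T\ln T})$ against every efficient adaptive adversary.*

## 3 Analysis

We begin with an observation that is familiar in cryptography [9]: deficiency and confidence are interchangeable.

**Lemma 3.1.** *A $b$-bit player guarantees $\Pr(R_T>r)\le\delta$ for all adversaries and all seeds of deficiency $\Delta$ if and only if, against each deterministic adversary, at most a fraction $e^{-\ell}$ of the seeds give $R_T>r$.*

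*Proof.* A randomized adversary is a mixture of deterministic ones. The largest probability that a seed of deficiency $\Delta$ can give to a set $B$ is $\min\{1,|B|2^{\Delta-b}\}$. This is at most $\delta$ exactly when $|B|2^{-b}\le e^{-\ell}$. □

The same proof applies within the class of oblivious adversaries.

### 3.1 Confidence Bounds and the Potential

**Lemma 3.2.** *Let $0<\rho\le1$, $\Lambda=\ln(6|V|)+\ell$, $\gamma=2\sqrt{N\Lambda/(\rho T)}$ and $\eta=\rho\gamma/(2N)$. Suppose that $\gamma\le1/2$ and that $U$ is uniform on $[0,1)$. Against any deterministic adaptive adversary, with probability at least $1-e^{-\ell}/3$,*

$$\max_{v\in V}\sum_tg_t(v)-\sum_tg_t(x_t)\le24\sqrt{NT\Lambda/\rho}.\tag{1}$$

*Proof.* Let $\mathbb E_t$ condition on the selections made before round $t$. Given these, $g_t$ is fixed and the current $U$ is uniform. Put

$$\sigma_t(v)=\tilde v^\intercal\mathbf C_t^{-1}\tilde v,\qquad a_t(v)=\eta^2\sigma_t(v)/\rho.$$

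Lemma A.1 gives $\sigma_t\le N/\gamma$ on $V$. Hence $|\eta\hat g_t|\le1/2$ and $a_t\le\eta/2\le1/16$. Also $q_t\le2p_t$ and $\sum_vp_t(v)\sigma_t(v)=N$, so

$$\sum_vq_t(v)a_t(v)\le2N\eta^2/\rho=2\Lambda/T.\tag{2}$$

Since $p'_t$ has second moment $\mathbf C_t$, we have $\mathbb E_t(\eta\hat g_t(v))^2\le a_t(v)$. Without the truncation, $\hat g_t$ would be unbiased. With it, Cauchy–Schwarz gives

$$\eta\,|\mathbb E_t\hat g_t(v)-g_t(v)|\le\eta\sqrt{\sigma_t(v)}/T\le a_t(v)+1/T.$$

From $e^z\le1+z+z^2$ for $z\le1$ we obtain, for either sign,

$$\mathbb E_te^{\pm\eta\hat g_t(v)}\le1\pm\eta g_t(v)+2a_t(v)+1/T.\tag{3}$$

With the minus sign, (3) shows that $\exp\sum_t[\eta g_t(v)-\eta\hat g_t(v)-2a_t(v)-1/T]$ has expectation at most one. By Markov's inequality, except with probability $|V|e^{-\Lambda}$,

$$\ln w_{T+1}(v)\ge\eta\sum_tg_t(v)-\Lambda-1\qquad\text{for all }v\in V.\tag{4}$$

Now let $W_t=\sum_vw_t(v)$. The assumption on $\gamma$ forces $T\ge32$, so the right side of (3) is at most $2$. Moreover $e^{2a_t}\le1+3a_t$. The plus sign in (3), together with (2), gives

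$$\mathbb E_t\frac{W_{t+1}}{W_t}\le1+\sum_vq_t(v)\big(\eta g_t(v)+8a_t(v)\big)+\frac1T\le\exp\left[\eta g_t(\mu_t)+\eta\gamma+\frac{16\Lambda+1}T\right].$$

By Markov's inequality again, except with probability $e^{-\Lambda}$,

$$\ln W_{T+1}\le\ln|V|+\eta\sum_tg_t(\mu_t)+\eta\gamma T+17\Lambda+1.\tag{5}$$

Finally $\mathbb E_tx_t=\mu_t$, so Azuma's inequality gives $\sum_t(g_t(\mu_t)-g_t(x_t))\le\sqrt{2T\Lambda}$ except with probability $e^{-\Lambda}$. Combining this with (4) and (5), the left side of (1) is at most

$$21\Lambda/\eta+\gamma T+\sqrt{2T\Lambda}\le24\sqrt{NT\Lambda/\rho}.$$

The total failure probability is $(|V|+2)e^{-\Lambda}\le e^{-\ell}/3$. □

### 3.2 Paying for the Probes

We now prove the upper bound of Theorem 2.1. It is trivial for $m\le2$, so let $m>2$.

For the vertex version of $\kappa$, let $V$ be the vertex set. Otherwise let $V\subset D$ be a maximal $(1/m)$-separated set in the norm whose unit ball is $D-D$. Comparing volumes gives $|V|\le(1+2m)^n$. Every gain is $1$-Lipschitz in this norm, so restricting the comparator to $V$ costs at most $T/m$. The set $V$ is affinely spanning, since otherwise some gain with range exactly $[0,1]$ would be constant on it, contradicting $1/m<1/2$.

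Take $\rho=m/(64T)$ and the parameters of Lemma 3.2. Note that $\Lambda\le2(\kappa+\ell)$. If $\gamma>1/2$, the claimed bound exceeds $T$ for a suitable $C$. So assume $\gamma\le1/2$, which implies $\rho T\ge32\Lambda$. The player runs **GH.R** with $U=0.s_1s_2\cdots s_b$ in binary.

Fix a deterministic adversary. Call a sequence of $T$ selections *good* if it contains at most $2\rho T$ probes and satisfies (1). The initial values of $U$ that produce a given sequence form an interval. By Lemma 3.2 and Chernoff's bound, the good intervals have total length at least

$$1-e^{-\ell}/3-e^{-\rho T/3}\ge1-2e^{-\ell}/3.$$

There are few good intervals. Put $\lambda=\log_2(2n+T/b)\ge1$. Then $N\le2^\lambda$ and $T/m=\max\{1,\lambda T/b\}\le2^{2\lambda}$. The number of good sequences is therefore at most

$$\sum_{j\le m/32}\binom TjN^{2j}\le\left(\frac{32eTN^2}{m}\right)^{m/32}\le2^{11\lambda m/32}\le2^{b/2}.$$

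An interval of length $L$ contains at least $2^bL-1$ multiples of $2^{-b}$. Hence the fraction of seeds that do not produce a good sequence is at most $2e^{-\ell}/3+2^{-b/2}$. This is at most $e^{-\ell}$, because $b\ge m\ge2048\Lambda$.

On a good sequence, $R_T\le192\,T\sqrt{N\Lambda/m}+T/m$. Lemma 3.1 completes the proof of the upper bound. □

### 3.3 Blinding a Predictable Player

An affine change of coordinates does not affect the game. By Lemma A.2 we may assume that $D$ lies in the Euclidean unit ball, and that there is a distribution $\nu$ on unit vectors $u\in D$ with

$$\mathbb E_\nu u=0,\qquad\mathbb E_\nu uu^\intercal=\mathbf I/n.$$

For the cube we take $D=[-1,1]^n/\sqrt n$, with $\nu$ uniform on the vertices.

A *forecaster* is a possibly randomized rule that looks at past decisions and observed gains. Before round $t$ it either *rests*, or names a nonempty set $F_t\subset D$ of at most $1+n/16$ points. It *misses* if it names a set and $x_t\notin F_t$.

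A forecaster and a number $\epsilon\in[0,1/100]$ define an adversary. If a set is named, fix $f_t\in F_t$ and let $\mathbf P_t$ be the orthogonal projection onto $\mathrm{span}(F_t-F_t)^\perp$. On a rest, put $\mathbf P_t=0$ and $f_t=0$. The adversary draws $u\sim\nu$ once. In each round it draws an independent uniform $\xi_t\in[0,1]$ and plays

$$g_t(x)=\xi_t+\epsilon\,\xi_t(1-\xi_t)\,u^\intercal\mathbf P_t(x-f_t).\tag{6}$$

On $F_t$ this gain equals $\xi_t$ and says nothing about $u$. The factor $\xi_t(1-\xi_t)$ keeps the gain in $[0,1]$ and limits the information in a miss, as the next lemma shows.

**Lemma 3.3.** *For $|d|\le1/50$, let $L_d$ be the law of $\xi+d\,\xi(1-\xi)$, where $\xi$ is uniform on $[0,1]$. Then $L_d$ is supported on $[0,1]$, and $\mathrm{KL}(L_d\|L_{d'})\le2(d-d')^2$ for any two such parameters.*

*Proof.* The map $\xi\mapsto y=\xi+d\,\xi(1-\xi)$ is an increasing bijection of $[0,1]$. The square of its derivative is $(1+d)^2-4dy$. So $L_d$ has density

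$$h_d(y)=\big((1+d)^2-4dy\big)^{-1/2}\in[1/1.02,\,1/0.98].$$

Moreover $|\partial_dh_d|=|1+d-2y|\,h_d^3\le1.1$. Thus $\mathrm{KL}(L_d\|L_{d'})\le\int(h_d-h_{d'})^2/h_{d'}\le2(d-d')^2$. □

**Lemma 3.4.** *Fix a player, any distribution of its seed, and a forecaster that always rests in at most $T/2$ rounds. Suppose that the expected number of misses is at most $M$ when $\epsilon=0$. Then the adversary (6) with $0<\epsilon\le1/100$ has the following properties.*

- *(a) $\Pr(R_T>\epsilon T/40)\ge\frac1{39}\exp(-112\,\epsilon^2M/n)$.*
- *(b) If $\epsilon\le\frac1{100}\sqrt{n/M}$, then $\mathbb ER_T\ge\epsilon T/40$.*
- *(c) If $D$ is the cube, the forecaster never makes more than $M$ misses, and $\epsilon\le n/(400\sqrt M)$, then $\Pr(R_T>\epsilon T/40)\ge1/50$.*

*Proof.* Let $Z$ consist of the seed, the forecaster's coins, and $y_1,\dots,y_T$. It determines every $x_t$, every $\mathbf P_t$, and the vectors $z_t=\mathbf P_t(x_t-f_t)$. We have $\|z_t\|\le2$, and $z_t=0$ except on a miss.

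Write $\mathbb P$ for the law of $(u,Z)$, and $\mathbb Q$ for its law when $\epsilon=0$. Under $\mathbb P$, given $u$, the seed, the coins and the earlier gains, $y_t$ has law $L_{\epsilon u^\intercal z_t}$. Under $\mathbb Q$ it is uniform, and $u$ is independent of $Z$.

Define

$$S=\sum_ty_t(1-y_t)\,u^\intercal\mathbf P_t(u-x_t),\qquad\text{so that }|S|\le T/2.$$

We compare the player with the decision $u$. Since $|y_t-\xi_t|\le\epsilon/2$,

$$R_T\ge\epsilon\sum_t\xi_t(1-\xi_t)\,u^\intercal\mathbf P_t(u-x_t)\ge\epsilon S-\epsilon^2T.\tag{7}$$

In particular, the event $E=\{S\ge T/25\}$ implies $R_T>\epsilon T/40$.

*Parts (a) and (b).* Whenever a set is named, $\operatorname{tr}\mathbf P_t\ge15n/16$. Therefore

$$\mathbb E_{\mathbb Q}S=\frac1{6n}\sum_t\mathbb E_{\mathbb Q}\operatorname{tr}\mathbf P_t\ge\frac{5T}{64},\qquad\mathbb Q(E)\ge2\left(\frac5{64}-\frac1{25}\right)\ge\frac1{14}.$$

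The chain rule and Lemma 3.3 give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le2\epsilon^2\sum_t\mathbb E_{\mathbb Q}(u^\intercal z_t)^2=\frac{2\epsilon^2}n\sum_t\mathbb E_{\mathbb Q}\|z_t\|^2\le\frac{8\epsilon^2M}n.$$

By data processing, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\ln\frac{\mathbb Q(E)}{\mathbb P(E)}-\mathbb Q(E)$. Rearranging proves (a).

Under the assumption of (b), Pinsker's inequality bounds the total variation distance by $1/50$. So $\mathbb E_{\mathbb P}S\ge(5/64-1/50)T$, and (7) proves (b).

*Part (c).* Let $\mathbb P_u$ be the law of $Z$ given $u$, and let $u^{(i)}$ be $u$ with its $i$th sign reversed. The coordinates of $u$ are independent, so the mutual information $\mathcal I=I(u;Z)$ satisfies

$$\mathcal I\le\sum_iI(u_i;Z\mid u_{-i})\le\frac12\sum_i\mathbb E_u\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(i)}})\le\frac{4\epsilon^2}n\,\mathbb E_{\mathbb P}\sum_t\|z_t\|^2\le\frac{16\epsilon^2M}n\le10^{-4}n.$$

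The second step is convexity of the divergence. The third is the chain rule with Lemma 3.3.

For every vector $a$ we have $\mathbb E_\nu e^{a^\intercal u}\le e^{\|a\|^2/(2n)}$. Let $\Pi$ be an orthogonal projection of rank $r$ and $G$ a standard Gaussian vector. Then

$$\mathbb E_\nu e^{n\|\Pi u\|^2/4}=\mathbb E_G\mathbb E_\nu e^{\sqrt{n/2}\,G^\intercal\Pi u}\le\mathbb E_Ge^{\|\Pi G\|^2/4}=2^{r/2}.$$

Now let $a$ and $\Pi$ be functions of $Z$, with $\|a\|\le1$ and $\operatorname{rank}\Pi\le n/16$. Apply Lemma A.3 to the best multiple of $a^\intercal u$, and to $n\|\Pi u\|^2/4$. This yields

$$\mathbb E_{\mathbb P}\,a^\intercal u\le\sqrt{2\mathcal I/n}\le0.015,\qquad\mathbb E_{\mathbb P}\|\Pi u\|^2\le\frac{4\mathcal I}n+\frac{\ln2}8\le0.09.\tag{8}$$

When a set is named, the $t$th term of $S$ is

$$y_t(1-y_t)\left(1-\|(\mathbf I-\mathbf P_t)u\|^2-u^\intercal\mathbf P_tx_t\right).$$

The factor $y_t(1-y_t)$ is at most $1/4$, and its mean given the past is at least $1/6-\epsilon/2\ge0.16$. Use (8) with $a=4y_t(1-y_t)\mathbf P_tx_t$ and $\Pi=\mathbf I-\mathbf P_t$, taking $\Pi=0$ on rests. We obtain

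$$\mathbb E_{\mathbb P}S\ge0.16\,\frac T2-0.09\,\frac T4-0.015\,\frac T4\ge0.05\,T.$$

Hence $\mathbb P(E)\ge2(0.05-0.04)=1/50$. □

### 3.4 Learning the Seed

**Lemma 3.5.** *Fix a $b$-bit player, an integer $1\le k\le1+n/16$, and $\tau>0$. There is a forecaster that, for every seed and every sequence of gains, makes at most $b/(k\tau)$ rests and at most $b/\log_2\max\{k+1,1/\tau\}$ misses.*

*Proof.* Let $\Omega_t$ be the set of seeds that would have produced $x_1,\dots,x_{t-1}$ on the observed gains. Each seed in $\Omega_t$ votes for the decision it would make next. Let $\beta_1\ge\beta_2\ge\cdots$ be the shares of the vote, padded with zeros. The forecaster rests if $\beta_{k+1}>\tau$. Otherwise it names the $k$ most popular decisions, or all of them if there are fewer.

The ratio $|\Omega_{t+1}|/|\Omega_t|$ is the share of $x_t$. On a rest, at least $k$ other decisions have share above $\tau$, so the ratio is at most $1-k\tau\le e^{-k\tau}$. On a miss it is at most $\beta_{k+1}\le\min\{\tau,1/(k+1)\}$. The true seed is never removed, so the product of all the ratios is at least $2^{-b}$. Both bounds follow. □

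### 3.5 Plugging in

*Proof of the lower bounds in Theorem 2.1.* Apply Lemma 3.5 with $k=1+\lfloor n/16\rfloor$ and $\tau=2b/(kT)$. There are at most $T/2$ rests. Put $X=\max\{k+1,1/\tau\}\ge2$. Then $2n+T/b\le34X\le X^7$, so there are at most $M=7m$ misses.

Let the seed be uniform and take $\epsilon=\frac1{100}\min\{1,\sqrt{n\ell/m}\}$. Since $\ell\ge\ln100$, Lemma 3.4(a) gives

$$\Pr(R_T>\epsilon T/40)\ge\tfrac1{39}e^{-0.08\,\ell}>e^{-\ell}.$$

For some fixing of the adversary's coins, more than a fraction $e^{-\ell}$ of the seeds therefore have regret above $\epsilon T/40$. By Lemma 3.1, $\mathcal R_D\ge\epsilon T/40$.

On the cube we may also take $\epsilon=\min\{1/100,\,n/(400\sqrt{7m})\}$. Lemma 3.4(c) gives the same conclusion for this $\epsilon$, because $1/50>e^{-\ell}$. The larger of the two lower bounds matches the minimum of $T$ and the upper bound with $\kappa=n\ln2$. □

*Proof of Corollary 2.2.* For every $b$ we have $\ell\ge\alpha b\ln2$ and $m\le b/\log_2(2n)$. So $\ell/m\ge\alpha\ln2n$, which gives the lower bound. For the upper bound take $b=\lceil T\log_2(2n+1)\rceil$. Then $m=T$, and as $T\to\infty$ we have $\kappa/m\to0$ and $\ell/m\to\alpha\ln(2n+1)$. □

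### 3.6 Hannan Consistency

We prove the two directions of Theorem 2.3 separately.

#### 3.6.1 Sufficiency

By assumption, the numbers

$$\omega_j=\min\left\{j,\ \inf_{i\ge j}\frac{b(2^i)}{i^2\ln i}\right\}$$

are nondecreasing and tend to infinity. For each large $j$, run the player of Theorem 2.1 on rounds $2^j\le t<2^{j+1}$, with $b_j=\lfloor\omega_j\,j\ln j\rfloor$ fresh bits and $\delta_j=j^{-2}$. Play a fixed point in the initial rounds. The budget is respected, since $\sum_{i\le j}b_i\le\omega_jj^2\ln j\le b(2^j)$.

The parameter $m_j$ of block $j$ satisfies $m_j/\ln j\to\infty$. The regret bound for the block is therefore

$$C\,2^j\sqrt{\frac{n\,(n\ln(1+2m_j)+2\ln j)}{m_j}}=o(2^j).$$

With probability $1-\delta_j$ this bound holds for all prefixes of the block at once, because an adaptive adversary could switch to constant gains as soon as it was exceeded. By the Borel–Cantelli lemma, almost surely only finitely many blocks fail. Regret is subadditive over blocks, so $\limsup R_T/T\le0$. □

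#### 3.6.2 Necessity

Suppose that the ratio does not tend to infinity, and fix a player with budget $b(\cdot)$. Since $b(\cdot)$ is nondecreasing, there are a constant $K>0$ and infinitely many $J$ with

$$b(64^{2J})\le KJ^2\ln J.$$

Choose infinitely many large such $J$ whose ranges $(J,2J]$ are disjoint. *Block $j$* consists of the rounds in $(64^{j-1},64^j]$. *Stage $J$* consists of blocks $J+1,\dots,2J$. Outside the chosen stages the adversary plays constant gains. Fix $\epsilon\in(0,1/100]$ with $896K\epsilon^2\le1/2$.

In stage $J$, use Lemma 3.5 for the first $b(64^{2J})$ bits of the tape, with $k=1$ and $\tau=2^{-J}$. The whole stage contains at most $KJ\ln J$ misses. It contains at most $2^JKJ^2\ln J$ rests, which for large $J$ is less than half of any one of its blocks.

Before block $j$, condition on all decisions and gain functions so far. Let $M_j$ be the conditional expected number of misses in the block if it is played with parameter $0$ in (6). The adversary acts as follows.

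- If $M_j>8K\ln J$, it *drains* the seed by playing (6) with parameter $0$.
- Otherwise it *attacks* by playing (6) with parameter $\epsilon$ and a fresh $u$.

Each drain produces more than $8K\ln J$ misses in conditional expectation. So the expected number of drains in the stage is at most $J/8$. By Markov's inequality, with probability at least $3/4$ there are at least $J/2$ attacks.

Call an attack *successful* if the regret within its block exceeds $\epsilon/40$ times the length of the block. By Lemma 3.4(a), each attack succeeds with conditional probability at least $J^{-1/2}/39$. The probability that at least $J/2$ attacks occur and all fail is thus at most $(1-J^{-1/2}/39)^{J/2}$, which tends to zero. Every late stage therefore contains a success with probability at least $1/2$. It follows that infinitely many successes occur with probability at least $1/2$.

Every gain function used varies by at most $\epsilon/2$ over $D$. So a success in block $j$ implies

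$$R_{64^j}\ge\epsilon\,64^{j-1}\left(\frac{63}{40}-\frac12\right)\ge\frac{\epsilon}{64}\,64^j.$$

The player is therefore not Hannan consistent. □

### 3.7 Oblivious Adversaries

*Proof of Theorem 2.4.* We use Newman's sampling argument [19], which Bubeck et al. [5] applied to multi-player bandits with fair bits.

Run **GH.R** with $\rho=1$ on a $(1/T)$-net $V$ constructed as in Section 3.2, so that $|V|\le(3T)^n$. As before, the cases $T\le2$ and $\gamma>1/2$ are trivial.

The run is determined by $U$ and by the *table* of truncated values of $g_t(v)$, for $t\le T$ and $v\in V$. One row of the table is determined by at most $2T|V|$ comparisons of an affine function with a threshold. Halfspaces in $\mathbb R^{n+1}$ have VC dimension $n+2$, so Sauer's lemma bounds the number of tables by

$$\mathcal N=(2T|V|+1)^{(n+2)T}.$$

Choose one gain sequence for each table. Any other sequence with that table yields the same decisions, and changes the left side of (1) by at most $2$.

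Draw independent uniform numbers $U_s$, one for each $s\in\{0,1\}^b$. For a chosen gain sequence, each $U_s$ violates (1) with probability at most $e^{-\ell}/3$. By Chernoff's bound, more than $2^be^{-\ell}$ of them do so with probability at most $\exp(-\delta2^{b-\Delta}/3)$. The assumption on $b-\Delta$ makes this smaller than $1/\mathcal N$.

Hence one choice of the numbers $U_s$ works for all tables. Given the seed $s$, the player runs **GH.R** with $U=U_s$. Lemma 3.1 finishes the proof. □

### 3.8 Efficient Adversaries

*Proof of Theorem 2.5.* Suppose first that one-way functions exist. Take **GH.R** with $V=\{-1,1\}$, $\rho=1$ and $\ell=\ln T$. By Lemma 3.2 its expected regret is $O(\sqrt{T\ln T})$. Arithmetic with polynomially many digits computes its sampling probabilities to within $T^{-2}$. It can thus be run efficiently on polynomially many fair bits, at an extra cost of $O(1)$.

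Replace these bits by the output of the generator in Lemma A.5(i). Against an efficient adversary, the whole game is a polynomial-time computation with output $R_T\in[-T,T]$. The expected regret therefore changes by $o(1)$.

Now suppose that one-way functions do not exist, and fix an efficient player with $b=\lceil T^a\rceil$ bits. We build an efficient forecaster that never rests. Let $\bar y_t$ denote the first $p(T)$ digits of $y_t$. When $\epsilon=0$ these strings are independent and uniform. Consider the polynomial-time map

$$\Phi(s,\bar y_1,\dots,\bar y_T,t)=(t,\ x_1,\dots,x_{t-1},\ \bar y_1,\dots,\bar y_{t-1}).$$

Here $t$ is encoded in $\lceil\log_2T\rceil$ bits, and values above $T$ give a dummy output. By Lemma A.5(ii), an efficient algorithm samples preimages of $\Phi$ with error at most $1/(2T)$, for infinitely many $T$. The forecaster samples a preimage of the current history, and names the single decision that the sampled seed would make next.

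With an exact sampler, the named decision and $x_t$ would be conditionally independent with the same law. The inequality $1-z\le-\ln z$ would then bound the probability of a miss by the conditional entropy of $x_t$, measured in nats. The sampling errors add at most $1$ over all rounds. So when $\epsilon=0$, the expected number of misses is at most

$$1+\sum_tH(x_t\mid x_{<t},\bar y_{<t})=1+H(x_1,\dots,x_T\mid\bar y_1,\dots,\bar y_T)\le1+b.$$

Lemma 3.4 asks for accuracy only at $\epsilon=0$, so the sampler need not be accurate on the histories that the attack itself creates. Part (b), with $\epsilon=1/(100\sqrt{b+1})$, gives

$$\mathbb ER_T\ge\frac T{4000\sqrt{b+1}}$$

for infinitely many $T$.

To make the adversary efficient, compute (6) to $p(T)+T$ binary places. The exact gain has density at most $2$, so the digits read by the player are unchanged except with probability $O(T2^{-T})$. The expected regret changes by $o(1)$. It is therefore $\Omega(T^{1-a/2})$ infinitely often, which is not $O(\sqrt{T\ln T})$. □

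## 4 Conclusions and Open Problems

Against an adaptive adversary, bandit feedback matches the $\sqrt T$ rate of full information only by consuming a linear amount of nearly perfect randomness. We have determined the trade-off up to constants on the cube. For every convex body we have found the threshold for consistency and the cost of a weak source.

Three questions remain. First, when $\ell$ is small, the bounds of Theorem 2.1 differ on a general body by a factor of up to $\sqrt\kappa$, and the geometric quantity that should replace $\kappa$ is not identified here. Second, **GH.R** may keep exponentially many weights, and the player of Theorem 2.4 is not explicit. Efficient algorithms with the same seed lengths would be of interest. Third, our lower bounds apply to concave gains, but a concave function can be flat on many more points than an affine one, so a probe may cost more bits there.

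## A Standard Results

**Lemma A.1** (Kiefer and Wolfowitz [16]). *If a finite set of vectors $\tilde v$ spans $\mathbb R^N$, there is a distribution $\pi$ on it whose second moment matrix $\mathbf C$ satisfies $\tilde v^\intercal\mathbf C^{-1}\tilde v\le N$ for every vector in the set.*

**Lemma A.2** (John [15]). *If the unit ball is the ellipsoid of least volume containing a convex body $D\subset\mathbb R^n$, then some finitely supported distribution on unit vectors of $D$ has mean zero and second moment $\mathbf I/n$.*

**Lemma A.3** (Donsker–Varadhan inequality). *If $u$ has law $\nu$ and $\Psi$ is bounded, then*

$$\mathbb E\Psi(u,Z)\le I(u;Z)+\sup_z\ln\mathbb E_\nu e^{\Psi(u,z)}.$$

**Lemma A.4** (Azuma and Chernoff bounds). *A sum of $T$ martingale differences bounded by $1$ exceeds $\sqrt{2T\Lambda}$ with probability at most $e^{-\Lambda}$. A binomial variable $B$ with mean at most $\mu$ satisfies $\Pr(B\ge2\mu)\le e^{-\mu/3}$ and $\Pr(B\ge3\mu)\le e^{-\mu}$.*

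In the last lemma, algorithms receive $T$ in unary.

**Lemma A.5.** *(i) (Håstad et al. [12].) Suppose that one-way functions exist. For every $a>0$ and polynomial $q$, some polynomial-time map stretches $\lceil T^a\rceil$ fair bits to $q(T)$ bits that no probabilistic polynomial-time algorithm distinguishes from fair bits with non-negligible advantage.*

*(ii) (Impagliazzo and Luby [14].) Suppose that one-way functions do not exist. Let $\Phi$ be a polynomial-time map on uniform strings $w$ of length polynomial in $T$, and let $q$ be a polynomial. There is a probabilistic polynomial-time algorithm $A$ such that, for infinitely many $T$, the pairs $(w,\Phi(w))$ and $(A(\Phi(w)),\Phi(w))$ are within $1/q(T)$ in total variation.*
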